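\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\ol}{\overline}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hm}{H_{\min}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\tr}{tr}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}

\title{A Sharp Deterministic Entropy Bound for Products of Conjugate Quantum Channels with Ancilla Dimension $n^d$, $1/2<d<2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the minimum output entropy of $\Phi\otimes\ol\Phi$ for an arbitrary channel $\Phi$ on $n\times n$ matrices with ancilla dimension $k\sim cn^d$. For $1/2<d<2$ and $n\to\infty$, it is at most $2\log(n\wedge k)-(1-o(1))(n\wedge k)/(n\vee k)$, and some channels attain this bound. In the linear regime $d=1$, the vanishing defect in the Hayden--Winter bound is thus replaced by the optimal constant $\min(c,1/c)$. The main step there is that a channel whose Bell state output has nearly maximal entropy cannot beat Page's value. For $0<d\le 1/2$, the Hayden--Winter defect is optimal up to logarithmic factors.
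\end{abstract}

\section{Introduction}

Most of what is known about the entropies of large quantum channels concerns random ones. It is natural to ask which of these facts are forced by the dimensions alone.

Let $\Phi:\M_m\to\M_n$ be the channel given by an isometry $\C^m\to\C^n\otimes\C^k$, let $\Hm$ denote the minimum output von Neumann entropy, and let $Z$ be the output of $\Phi\otimes\ol\Phi$ on the Bell state. Hayden and Winter \cite{HW} observed that $Z$ has an eigenvalue at least $t=m/(nk)$, whatever the channel. When $t(n\wedge k)^2\ge1$, this gives
\begin{equation}\label{eq:HW}
\delta_2(\Phi):=2\log(n\wedge k)-\Hm(\Phi\otimes\ol\Phi)\ \ge\ t\left(\log\left(t(n\wedge k)^2\right)-1\right);
\end{equation}
see also \cite{FK,F}. This large eigenvalue drives the counterexamples to additivity in \cite{H,ASW,BCN}. Unbounded violations have been obtained recently \cite{W}.

Collins and Nechita \cite{CN3,CN} computed the spectrum of $Z$ for Haar random channels, and classified in \cite{CN} the regimes $m=n$, $k\sim cn^d$ in which it improves on \eqref{eq:HW}. In the linear regime $d=1$, the right-hand side of \eqref{eq:HW} tends to zero, while the small eigenvalues of $Z$ produce the defect $\frac12\min(c,1/c)^2$. For Haar channels, product inputs give the larger defect $\min(c,1/c)$, by Page's formula \cite{P}. Both computations use the randomness of the channel, and we shall see that both fail for simple deterministic ones.

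We determine how far the bound can be improved for all channels at once. If $m\sim bn$ and $k\sim cn^d$ with $1/2<d<2$, then
\begin{equation}\label{eq:main}
\min_\Phi\ \delta_2(\Phi)\ \sim\ \frac{n\wedge k}{n\vee k}.
\end{equation}
Throughout this range the gain over \eqref{eq:HW} is a power of $n$. For $d=1$, the lower bound needs only $m\gg n/\log n$. For the other values of $d$ in this range, it follows from a sharp bound for the single channel. Earlier work shows that random subspaces are nearly maximally entangled \cite{HLW} and describes the exactly maximally entangled ones \cite{GW}, but we know of no earlier bound for all channels with the constant in \eqref{eq:main}.

The output of a fixed channel on a random input is described by a Gaussian matrix with correlated entries. The theory of intrinsic freeness \cite{T,BBH} compares such a matrix with a free model when its covariance is small. Here the small parameter of \cite{BBH} is $n/m$, which does not decay in the linear regime. Our main observation is that the comparison is also controlled by the spectrum of $Z$. Hence, for every channel in this regime, either the Bell state or a product state achieves the bound.

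The paper is organized as follows. Section \ref{sec:tools} collects the tools and two examples. Sections \ref{sec:linear} and \ref{sec:nonlinear} prove the lower bound in \eqref{eq:main} in the linear and non-linear settings. Section \ref{sec:attain} constructs matching channels, and Section \ref{sec:final} gives the resulting classification.

\section{Gaussian outputs of a deterministic channel: techniques and first examples}\label{sec:tools}

Exchanging output and ancilla preserves the output entropies of pure inputs. Until Section \ref{sec:final} we therefore assume $n\le k$, and we put
\[q=n/k.\]
Logarithms are natural, $\tr$ is the normalized trace, $\|\cdot\|_p$ is the unnormalized Schatten norm, and $\|\cdot\|$ is the operator norm. Linear maps between matrix spaces are viewed as operators for the Hilbert--Schmidt inner product. The letter $C$ denotes absolute constants.

\subsection{The Gaussian matrix of a channel}

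The columns of the isometry form an orthonormal family of $n\times k$ matrices $V_1,\dots,V_m$, with $\Phi(e_{ij})=V_iV_j^*$. For $x$ uniform on the unit sphere of $\C^m$, define
\[\delta_1=\log n-\Hm(\Phi),\qquad \delta_{\rm av}=\log n-\E H(\Phi(xx^*)),\qquad \delta_Z=2\log n-H(Z).\]
Testing on product states and on the Bell state gives
\begin{equation}\label{eq:test}
\delta_2\ge2\delta_1\ge2\delta_{\rm av},\qquad \delta_2\ge\delta_Z.
\end{equation}

To any finite family of $n\times k$ matrices $A_i$ we attach
\[X=\sum_ig_iA_i,\qquad \eta(B)=\sum_iA_iBA_i^*,\qquad \rho=\sum_iA_iA_i^*,\qquad \tilde\rho=\sum_iA_i^*A_i,\]
where the $g_i$ are independent standard complex Gaussians. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:etanorm}
\|\eta\|^2\le\|\rho\|\,\|\tilde\rho\|.
\end{equation}
For a channel we take $A_i=\sqrt{n/m}\,V_i$, so that $\Tr\rho=\Tr\tilde\rho=n$. The matrix of $\eta$ is $\sum_iA_i\otimes\ol{A_i}$, and therefore
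\begin{equation}\label{eq:etaZ}
\eta\eta^*=\frac{n^2}{m}Z.
\end{equation}

Let $\nu_X$ be the expected eigenvalue distribution of $XX^*$. It has mean one. Write $D(\nu)=\int x\log x\,d\nu(x)$. We have $XX^*=nr\,\Phi(xx^*)$, where $r=|g|^2/m$ is independent of $x=g/|g|$. Thus $D(\nu_X)=\delta_{\rm av}+\E[r\log r]$, and since $\E[r\log r]\le\E[r(r-1)]$,
\begin{equation}\label{eq:gauss}
0\le D(\nu_X)-\delta_{\rm av}\le1/m.
\end{equation}

\subsection{Entropy and the Marchenko--Pastur law}

Let $h(x)$ be $x/(1+x)$ or $\log(1+x)$. Frullani's integral gives $x\log x=\int_0^\infty(xh(\tau)-h(\tau x))\tau^{-2}d\tau$, and for each $x$ the integrand has constant sign. So for a probability measure $\nu$ on $[0,\infty)$ with mean one and $D(\nu)<\infty$,
\begin{equation}\label{eq:frullani}
D(\nu)=\int_0^\infty\left(h(\tau)-\int h(\tau x)\,d\nu(x)\right)\frac{d\tau}{\tau^2}.
\end{equation}
This integrand is nonnegative, by concavity of $h$.

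Let $\mu_q$ be the Marchenko--Pastur law with mean $1$ and variance $q\le1$. It satisfies $D(\mu_q)=q/2$ \cite{P,CN}, and $F_q(\tau)=\int\frac{\tau x}{1+\tau x}d\mu_q(x)$ is the unique solution in $[0,1)$ of
\begin{equation}\label{eq:MP}
F=\tau(1-F)(1-qF).
\end{equation}

We also use the convex function $\varphi(y)=(1+y)\log(1+y)-y$ on $[-1,\infty)$. It satisfies $\varphi(y)\le y^2$ and $\varphi(y)\le(y^2+|y|^3)/2$, and $D(\nu_X)=\E\tr\varphi(XX^*-I)$. The inequalities of von Neumann and Young give, for Hermitian $W$ and $Y\ge-I$,
\begin{equation}\label{eq:young}
\tr\varphi(Y)\ge\tr YW-\tr(e^W-I-W).
\end{equation}

\subsection{Two noncommutative inequalities}

The first is the Khintchine inequality; see \cite{B}, or \cite[Theorem 4.4]{Pi} with $N=1$.

\begin{theorem}\label{thm:kh}
For any family $(A_i)$ and any integer $p\ge1$, $\E\Tr(XX^*)^p\le p!\max(\Tr\rho^p,\Tr\tilde\rho^{\,p})$.
\end{theorem}

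The second is the Grothendieck inequality of Pisier and Haagerup \cite{Ha}.

\begin{theorem}\label{thm:gt}
Let $\Lambda$ be a bilinear form on $\M_m\times\M_n$ with $|\Lambda(a,b)|\le\lambda\|a\|\|b\|$. If the four sums $\sum a_sa_s^*$, $\sum a_s^*a_s$, $\sum b_sb_s^*$, $\sum b_s^*b_s$ have norm at most $\theta$, then $|\sum_s\Lambda(a_s,b_s)|\le2\lambda\theta$.
\end{theorem}

\subsection{Example 1: the Bell state is not enough}

Let $m=n=k$ be an odd prime. Take $V_j=n^{-1/2}U_1^jU_2^{j^2}$, $j\in\mathbb F_n$, where $U_1,U_2$ are the shift and clock matrices (compare the Weyl channels in \cite{FG}). The map $\eta$ is diagonal in the Weyl basis, with eigenvalues $n^{-1}\sum_je^{2\pi i(uj+vj^2)/n}$ for $u,v\in\mathbb F_n$. By \eqref{eq:etaZ} and the evaluation of Gauss sums, the nonzero eigenvalues of $Z$ are $1/n$, once, and $1/n^2$, with multiplicity $n^2-n$. Hence $\delta_Z=(\log n)/n\to0$.

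\subsection{Example 2: random product states are not enough}

Let $m=n=k$ and $V_j=e_{jj}$. Then $\nu_X$ is the exponential law, so $\delta_{\rm av}$ tends to $\int_0^\infty x\log x\,e^{-x}dx=0.4227\ldots$, which is below the Page defect $1/2$. For this channel $\delta_Z=\log n$.

\section{The linear setting: the Bell output controls the single channel}\label{sec:linear}

We show that the failures in the two examples cannot occur together. The key estimate uses the fact that $\Tr Z^2$ is, up to normalization, symmetric in the input, output and ancilla spaces.

\begin{proposition}\label{prop:cross}
For any family $(A_i)$ and contractions $U$ and $W$ of sizes $k\times n$ and $k\times k$,
\[\sum_j\|\eta(UA_jW)\|_2^2\le\|\rho\|_2\,\|\eta\|_4^2.\]
\end{proposition}

\begin{proof}
Define a linear map $\Xi$ by $\Xi(e_{il})=A_i^*A_l$. Expanding the square and summing over $j$ first, the left-hand side becomes
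\[\sum_{i,l}\Tr\left[U^*A_l^*A_iU\,\eta(WA_i^*A_lW^*)\right]=\Tr\left(\Xi^*\,\mathcal U^*\,\eta\,\mathcal W\,\Xi\right),\]
where $\mathcal U(B)=U^*BU$ and $\mathcal W(B)=WBW^*$ are contractions. By H\"older's inequality, this is at most $\|\Xi\|_2\|\eta\|_4\|\Xi\|_4$. Finally $\|\Xi\|_2^2=\sum_{i,l}\|A_i^*A_l\|_2^2=\Tr\rho^2$, and
\[\|\Xi\|_4^4=\sum_{i,l,i',l'}\left|\Tr(A_l^*A_iA_{i'}^*A_{l'})\right|^2=\Big\|\sum_iA_i\otimes\ol{A_i}\Big\|_4^4=\|\eta\|_4^4.\qedhere\]
\end{proof}

We insert this estimate into the resolvent method of Haagerup and Thorbj\o rnsen \cite{HT}. For $\tau>0$, put $G=(I+\tau XX^*)^{-1}$ and $\tilde G=(I+\tau X^*X)^{-1}$.

\begin{proposition}\label{prop:dyson}
For any family $(A_i)$,
\begin{align*}
\|I-\E G-\tau\,\eta(\E\tilde G)\,\E G\|_2^2&\le\tau^3\|\rho\|_2\|\eta\|_4^2,\\
\|I-\E\tilde G-\tau\,\eta^*(\E G)\,\E\tilde G\|_2^2&\le\tau^3\|\tilde\rho\|_2\|\eta\|_4^2.
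\end{align*}
\end{proposition}

\begin{proof}
We have $I-G=\tau\sum_ig_iA_iX^*G$ and $\partial(X^*G)/\partial\ol{g_i}=\tilde GA_i^*G$. Gaussian integration by parts gives $I-\E G=\tau\E[\eta(\tilde G)G]$. As $\|G\|\le1$, the first left-hand side is at most $\tau^2\E\|\eta(\tilde G-\E\tilde G)\|_2^2$.

Next, $\partial\tilde G/\partial g_j=-\tau\tilde GX^*A_j\tilde G$, and $\partial\tilde G/\partial\ol{g_j}$ is its adjoint. Also $\|\tilde GX^*\|^2\le1/(4\tau)$. The Gaussian Poincar\'e inequality and Proposition \ref{prop:cross} give
\[\E\|\eta(\tilde G-\E\tilde G)\|_2^2\le2\tau^2\,\E\sum_j\|\eta(\tilde GX^*A_j\tilde G)\|_2^2\le\frac\tau2\|\rho\|_2\|\eta\|_4^2.\]
Neither this argument nor Proposition \ref{prop:cross} uses $n\le k$. The second inequality is thus the first one for the family $(A_i^*)$.
\end{proof}

\begin{proposition}\label{prop:page}
Consider any sequence of channels with $n\to\infty$, $q\to q_0\in(0,1]$ and
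\[\frac{(1+\delta_Z)\,n}{m\log n}\to0.\]
Then $\liminf\delta_{\rm av}\ge q_0/2$.
\end{proposition}

\begin{proof}
Fix $\tau>0$ and $L\ge1$. Let $P=\one(\rho\le L)$, $Q=\one(\tilde\rho\le L)$ and $A_i'=PA_iQ$, and use primes for the objects attached to this family. The matrices $\rho',\tilde\rho'$ have norm at most $L$ and trace at most $n$.

We first show that $\|\eta'\|_4^4=o(n)$. Let $w$ be the sum of the eigenvalues of $Z$ exceeding $n^{-3/2}$. Each of the $n^2$ terms of $\delta_Z=\sum z\log(n^2z)$ is at least $-n^{-2}$, so $\delta_Z\ge\frac w2\log n-1$. The singular values of $\eta'$ are bounded by the corresponding ones of $\eta$, and also by $L$, because of \eqref{eq:etanorm}. Thus \eqref{eq:etaZ} gives
\[\|\eta'\|_4^4\le\frac{n^4}{m^2}\,n^{-3/2}+L^2\frac{n^2}{m}\,w\le n\left(\frac{n^{3/2}}{m^2}+2L^2\frac{(1+\delta_Z)n}{m\log n}\right)=o(n).\]
Since $k=O(n)$, both error matrices in Proposition \ref{prop:dyson}, for the family $(A_i')$, have trace norm $o(n)$.

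Diagonalize $\E G'=\sum_ja_ju_ju_j^*$ and $\E\tilde G'=\sum_l\tilde a_lv_lv_l^*$. The eigenvalues lie in $(0,1]$, and $\sum_j(1-a_j)=\sum_l(1-\tilde a_l)=:nF$. Put
\[\pi_{jl}=\tau a_j\tilde a_l\sum_i|u_j^*A_i'v_l|^2.\]
Taking diagonal entries of the error matrices yields
\[\sum_j\Big|1-a_j-\sum_l\pi_{jl}\Big|+\sum_l\Big|1-\tilde a_l-\sum_j\pi_{jl}\Big|=o(n).\]
Consequently $\sum\pi_{jl}=nF+o(n)$ and, by concavity of $a(1-a)$,
\[\sum\pi_{jl}a_j\le nF(1-F)+o(n),\qquad\sum\pi_{jl}\tilde a_l\le nF(1-qF)+o(n).\]
Moreover $\sum\pi_{jl}/(a_j\tilde a_l)=\tau\Tr\rho'\le\tau n$. By H\"older's inequality, $(\sum\pi_{jl})^3$ is at most the product of the last three sums. Every limit point of $F$ therefore satisfies $F^3\le\tau F^2(1-F)(1-q_0F)$. Comparing with \eqref{eq:MP}, we get $\limsup F\le F_{q_0}(\tau)$.

The matrix $X-X'$ has rank at most $2n/L$. By interlacing of singular values, $\int\frac{\tau x}{1+\tau x}d\nu_X\le F+2/L$. Letting $L\to\infty$ after $n$, we obtain
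\[\limsup\int\frac{\tau x}{1+\tau x}\,d\nu_X(x)\le F_{q_0}(\tau)\qquad\text{for every }\tau>0.\]
Fatou's lemma in \eqref{eq:frullani} gives $\liminf D(\nu_X)\ge D(\mu_{q_0})=q_0/2$. We conclude with \eqref{eq:gauss}.
\end{proof}

The main result of this section follows.

\begin{theorem}\label{thm:linear}
Let $n\to\infty$ and $q\to q_0\in(0,1]$.
\begin{enumerate}
\item If $m\log n/n\to\infty$, then uniformly over all channels,
\[\Hm(\Phi\otimes\ol\Phi)\le2\log n-q_0+o(1).\]
\item For $b,\eps>0$ there is $\kappa>0$ such that, for large $n$, every channel with $m\ge bn$ and $\Hm(\Phi)\ge\log n-q_0/2+\eps$ satisfies
\[\Hm(\Phi\otimes\ol\Phi)\le2\Hm(\Phi)-\kappa\log n.\]
\end{enumerate}
\end{theorem}

\begin{proof}
If the first statement fails, then $\delta_2\le q_0-\eps$ along some sequence of channels. By \eqref{eq:test}, $\delta_Z\le1$ and $\delta_{\rm av}\le(q_0-\eps)/2$, contradicting Proposition \ref{prop:page}. If the second fails, there is a sequence with $\delta_1\le q_0/2-\eps$ and $\delta_2-2\delta_1=o(\log n)$. Then $\delta_Z=o(\log n)$, and we reach the same contradiction.
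\end{proof}

\section{Non-linear ancilla dimension}\label{sec:nonlinear}

When $q\to0$, the defect must be estimated to precision $o(q)$. We expect it to be half the variance of $\nu_X$, unless this variance is carried by a few eigenvalues far from $1$. Such eigenvalues come from the partial transpose of the Choi matrix. The next proposition rules them out when all outputs are nearly maximally mixed.

\begin{proposition}\label{prop:four}
Suppose $\delta_1(\Phi)\le q$, and let $K\ge1$. Let $B_i=PA_iR^{1/2}$, where $P$ is a projection and $0\le R\le KI$. Assume that $\sum B_i^*B_i=q\Pi$ for a projection $\Pi$, and that $\sum B_iB_i^*$ and the Gram matrix $(\Tr B_i^*B_j)$ have norm at most $K$. Then $S=\sum_{i,j}(g_i\ol{g_j}-\delta_{ij})B_iB_j^*$ satisfies
\[\E\tr S^2\le q,\qquad\E\tr S^4\le C_K\,q\left(q^{1/4}+(mq)^{-1/2}\right),\]
where $C_K$ depends only on $K$.
\end{proposition}

\begin{proof}
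By Wick's formula, $\E\Tr S^2=\Tr(q\Pi)^2\le nq$. Let $\mathcal C=\sum e_{ij}\otimes B_iB_j^*$, and let $T=\mathcal C^\Gamma$ be its partial transpose on the first factor. The nonzero eigenvalues of $\mathcal C$ are those of $q\Pi$. The maps $a\mapsto\Tr(a)I\pm a^T$ are completely positive, so $\pm T\le I\otimes\sum B_iB_i^*$ and $\|T\|\le K$. Since $B_i\Pi=B_i$, the two partial traces of $T^2$ are $q\sum B_iB_i^*$ and $q(\Tr B_i^*B_j)$. Both have norm at most $Kq$.

\emph{Reduction to $\Tr T^4$.} We use decoupling and the iteration of \cite{HP}. Let $g'$ be an independent copy of $g$, and let $u,v=(g\pm g')/\sqrt2$. Then $g_i\ol{g_j}-g_i'\ol{g_j'}=u_i\ol{v_j}+v_i\ol{u_j}$, so Jensen's inequality gives
\[\E\|S\|_4^4\le16\,\E\Big\|\sum u_i\ol{v_j}B_iB_j^*\Big\|_4^4.\]
For any matrices $D_i$, Wick's formula shows that $\E\|\sum u_iD_i\|_4^4$ is the sum of the fourth powers of the Schatten $4$-norms of the block row and the block column $(D_i)$. Applying this to $u$ and then to $v$,
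\begin{equation}\label{eq:chaos}
\E\Tr S^4\le16\left(2\Tr\Big(q\sum B_iB_i^*\Big)^2+\Tr\mathcal C^4+\Tr T^4\right)\le48K^2nq^2+16\Tr T^4.
\end{equation}

\emph{Estimate of $\Tr T^4$.} Put $N=(T^3)^\Gamma$ and $\mathcal C_A=\sum e_{ij}\otimes A_iA_j^*$. The Hermitian matrix $N$ is supported on $I\otimes P$, and $\mathcal C\le K(I\otimes P)\mathcal C_A(I\otimes P)$. Hence
\begin{equation}\label{eq:CS}
(\Tr T^4)^2=(\Tr\mathcal CN)^2\le\Tr\mathcal C\cdot\Tr\mathcal CN^2\le Kn\Tr\mathcal C_AN^2.
\end{equation}
Write $T^3=\sum_s\eps_s|y_s\rangle\langle y_s|$, with signs $\eps_s$ and $\sum_s|y_s\rangle\langle y_s|=|T|^3\le KT^2$. View the $y_s$ as $m\times n$ matrices. Taking partial traces shows that $\sum y_sy_s^*$ and $\sum y_s^*y_s$ have norm at most $K^2q$. Multiplying in coordinates gives
\[N^2=\sum_{s,s'}\eps_s\eps_{s'}\ \ol{y_sy_{s'}^*}\otimes\ol{y_s^*y_{s'}}.\]
The tensor factors in this sum satisfy the hypothesis of Theorem \ref{thm:gt} with $\theta=K^4q^2$.

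Define a bilinear form $\Lambda$ by
\[\Tr\mathcal C_A(a\otimes b)=\frac nm\Tr\left[\Phi(a^T)b\right]=\frac1m\Tr(a\otimes b)+\Lambda(a,b).\]
By Pinsker's inequality, $\|\Phi(xx^*)-I/n\|_1\le\sqrt{2q}$ for every unit vector $x$. Diagonalizing the real and imaginary parts of $a$, we get $|\Lambda(a,b)|\le2n\sqrt{2q}\,\|a\|\|b\|$. Also $\Tr N^2=\Tr T^6\le K^4\Tr\mathcal C^2\le K^4nq$. Theorem \ref{thm:gt} now gives
\[\Tr\mathcal C_AN^2\le K^4nq^2\left(\frac1{mq}+4\sqrt{2q}\right).\]
Substituting into \eqref{eq:CS} and then \eqref{eq:chaos} completes the proof.
\end{proof}

\begin{theorem}\label{thm:nonlinear}
Fix $a,b>0$, and suppose that $q\to0$, $m\ge bn$ and $m\ge q^{-1-a}$. Then, uniformly over all channels,
\[\Hm(\Phi)\le\log n-(1-o(1))\frac q2,\qquad\Hm(\Phi\otimes\ol\Phi)\le2\log n-(1-o(1))q.\]
\end{theorem}

\begin{proof}
We may assume $\delta_1\le q$. Since $1/m=o(q)$, \eqref{eq:gauss} shows that $D:=D(\nu_X)\le2q$ eventually, and that it suffices to prove $D\ge(1/2-o(1))q$.

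\emph{Truncation.} Let $P=\one(\rho\le2)$ and $\sigma=\sum A_i^*PA_i$. Pinsker's inequality gives $\|\rho-I\|_1\le n\sqrt{2q}$, so $\Tr\sigma=\Tr P\rho\ge n(1-2\sqrt{2q})$.

Let $Q=\one(\sigma>4)$, which has rank at most $\frac14\Tr\sigma Q$. Apply \eqref{eq:young} with $Y=XX^*-I$ and with $W$ the projection onto the range of $PXQ$. This gives
\[nD\ge\E\|PXQ\|_2^2-(e-1)\operatorname{rank}Q\ge\tfrac12\Tr\sigma Q,\]
so $\Tr\sigma Q\le4nq$. Put $X'=PX(I-Q)$ and $Y'=X'X'^*-I$. By Theorem \ref{thm:kh}, $(\E\tr|Y'|^p)^{1/p}\le1+4p$ for every integer $p\ge1$.

\emph{The test matrix.} Fix $\eps\in(0,1)$, and put $\Pi=\one(\eps q\le\sigma\le4)$ and $R=q\sigma^{-1}\Pi$. Proposition \ref{prop:four} applies with $K=\max(2,1/b)/\eps$. It gives $\E\tr S^4=O(q^{1+a'})$, where $a'=\min(1/4,a/2)$. By Wick's formula,
\[\E\tr Y'S=\frac1n\Tr\sigma^2R=\frac qn\Tr\sigma\Pi\ge q(1-\eps-o(1)).\]
Let $W=S\,\one(|S|\le\eps)$, and choose $p\ge2$ with $(1+a')(1-1/p)>1$. H\"older's inequality gives
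\[|\E\tr Y'(S-W)|\le(1+4p)\left(\eps^{-3}\,\E\tr S^4\right)^{1-1/p}=o(q).\]
Since $W=PWP$ and $\|W\|\le\eps$, we also have $|\E\tr(Y-Y')W|\le\frac\eps n\Tr\sigma Q\le4\eps q$. Finally, $\E\tr(e^W-I-W)\le e^\eps q/2$. By \eqref{eq:young},
\[D\ge q\left(1-5\eps-e^\eps/2-o(1)\right).\]
Letting $\eps\to0$ proves the first bound. The second follows from \eqref{eq:test}.
\end{proof}

\section{Channels attaining the bound}\label{sec:attain}

Our examples are direct sums of independent Haar random channels. We must control all entangled inputs, including those that depend on the channel; this differs from the setting of \cite{FN}. We start with a fixed input.

Let $X_i,Y_i$ be independent $n\times k$ matrices with independent centered complex Gaussian entries of variance $1/k$. For a finitely supported probability vector $p$, put
\[M=\sum_i\sqrt{p_i}\,X_i\otimes Y_i,\qquad e(n,k)=\sup_p\ \E\tr\varphi(MM^*-I).\]
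Limit laws of similar sums are studied in \cite{LOY}. We need only an inequality, which we derive from a variational formula of the type used for correlated MIMO channels \cite{HLN}.

\begin{proposition}\label{prop:mean}
One has $e(n,k)\le3q$. As $n\to\infty$, $e(n,k)\le(1+o(1))q$ uniformly in $k\ge n$.
\end{proposition}

\begin{proof}
Allow the $X_i$ and $Y_i$ to have different sizes $n_1\times k_1$ and $n_2\times k_2$, with $n_j\le k_j$ and variances $1/k_j$. Let $\gamma$ be the full cycle in $\mathcal S_s$ and $|\alpha|$ the length of a permutation. Wick's formula reads
\begin{equation}\label{eq:wick}
\E\tr(MM^*)^s=\sum_{\alpha,\beta\in\mathcal S_s}\omega_1(\alpha)\,\omega_2(\beta)\prod_{z\in\mathrm{Cycles}(\alpha^{-1}\beta)}\ \sum_ip_i^{\operatorname{card}z},
\end{equation}
where $\omega_j(\alpha)=(n_j/k_j)^{|\alpha|}\,n_j^{\,s-1-|\alpha|-|\alpha^{-1}\gamma|}$. The last exponent is nonpositive, and the product over cycles lies in $[0,1]$.

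By inclusion--exclusion, $\E\tr(MM^*-I)^s$ is the same sum restricted to pairs with no common fixed point. For equal sizes, it is at most $2q+q^2$ when $s=2$. It is $O(q^2)$ when $s=4$, because then $|\alpha|+|\beta|\ge2$. The two bounds on $\varphi$ give $e(n,k)\le3q$ and $e(n,k)\le q+O(q^{3/2})$.

Passing to subsequences, it remains to treat sizes tending to infinity with both ratios converging to a positive limit, which we now call $q$. The moments \eqref{eq:wick} converge, uniformly in $p$, to those of a measure $\nu_p$ on $[0,16]$, since at most $4^s$ permutations have a nonzero limiting weight. By polynomial approximation, integrals of continuous functions of polynomial growth also converge uniformly in $p$. It is thus enough to prove $D(\nu_p)\le q$.

The law of the product of two independent variables of law $\mu_q$ has $D=q$. By \eqref{eq:frullani}, it therefore suffices to show that
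\begin{equation}\label{eq:logdet}
\int\log(1+\tau x)\,d\nu_p(x)\ge\int\mathcal V(\tau y)\,d\mu_q(y),\qquad\mathcal V(\tau):=\int\log(1+\tau x)\,d\mu_q(x).
\end{equation}

Freeze the $Y_i$, put $\zeta(B)=\sum p_iY_iBY_i^*$, and let $n_1\to\infty$. Then $M$ is a Gaussian matrix with $\eta(B)=I\otimes\zeta((\tr\otimes\,\mathrm{id})B)$. This map has bounded rank and norm, while $\|\rho\|_2$ and $\|\tilde\rho\|_2$ are $O(\sqrt{n_1})$. By unitary invariance, $\E G=I\otimes T$ and $\E\tilde G=I\otimes\tilde T$. Proposition \ref{prop:dyson} gives, uniformly for bounded $\tau$,
\[I-T=\tau\zeta(\tilde T)T+\tau\,o(1),\qquad I-\tilde T=\tau q\,\zeta^*(T)\tilde T+\tau\,o(1).\]
Operator Jensen gives $T\ge(I+\tau\zeta(I))^{-1}$, and differentiating $G$ gives $0\le-dT/d\tau\le\zeta(I)$. Similar bounds hold for $\tilde T$. With $\chi(u)=u-1-\log u$, define
\[\mathcal B_\tau(T,\tilde T)=\Tr\chi(T)+q^{-1}\Tr\chi(\tilde T)+\tau\Tr T\zeta(\tilde T).\]
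The two equations say that the gradients of $\mathcal B_\tau$ in $T$ and $\tilde T$ are $o(1)$. Its total derivative in $\tau$ is therefore $\tau^{-1}\Tr(I-T)+o(1)$. Integrating from $0$,
\begin{equation}\label{eq:B}
n_1^{-1}\,\E_X\log\det(I+\tau MM^*)=\mathcal B_\tau(T,\tilde T)+o(1).
\end{equation}

Now $\mathcal B_\tau=\sum p_i\mathcal B^{(i)}_\tau$, where $\mathcal B^{(i)}_\tau$ is defined with $B\mapsto Y_iBY_i^*$ in place of $\zeta$. Choose bases in which $Y_i$ is diagonal, with singular values $\sqrt{y_j}$. Write $T=R^*R$ and $\tilde T=\tilde R\tilde R^*$ with $R,\tilde R$ upper triangular, and put $u_j=|R_{jj}|^2$, $v_j=|\tilde R_{jj}|^2$. Discarding the off-diagonal entries of $R$, $\tilde R$ and $RY_i\tilde R$, and using $\chi\ge0$, we get
\[\mathcal B^{(i)}_\tau(T,\tilde T)\ge\sum_{j\le n_2}\left(\chi(u_j)+q^{-1}\chi(v_j)+\tau y_ju_jv_j\right).\]
By \eqref{eq:MP}, the function $\chi(u)+q^{-1}\chi(v)+\tau uv$ is minimal at $u=1-F_q(\tau)$, $v=1-qF_q(\tau)$. The minimum vanishes at $\tau=0$ and has derivative $uv=F_q(\tau)/\tau$, so it equals $\mathcal V(\tau)$. Hence $\mathcal B_\tau\ge\sum_ip_i\Tr\mathcal V(\tau Y_iY_i^*)$. Insert this in \eqref{eq:B}, average over the $Y_i$ using Fatou's lemma, divide by $n_2$ and let $n_2\to\infty$. This proves \eqref{eq:logdet}.
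\end{proof}

Next we pass to all inputs. Let $\bX,\bY$ be independent $N\times m$ complex Gaussian matrices with entries of variance $1/N$, where $m\le N$ and $N\ge2$. We use two standard facts. For an absolute $C_0\ge1$, $\|\bX\|\le C_0$ with probability at least $1-e^{-N}$. Also, all singular values of $\bX$ are within $C\sqrt{m/N}$ of $1$ with probability at least $1-2e^{-m}$.

\begin{proposition}\label{prop:chain}
Let $f:\M_N\to\mathbb R$ be $1$-Lipschitz for $\|\cdot\|_2$. With probability at least $1-Ce^{-m}$,
\[\sup_{\|\psi\|_2=1}f(\bX\psi\bY^*)\le\sup_{\|\psi\|_2=1}\E f(\bX\psi\bY^*)+C\sqrt{m/N}\,\log^{3/2}N.\]
\end{proposition}

\begin{proof}
Write $\psi=\sum\sigma_iu_iv_i^*$ with decreasing singular values. Let $\psi_j$ collect the terms with $2^j\le i<2^{j+1}$, so that $\|\psi_j\|\le2^{-j/2}$. The matrices $B_j=\bX\psi_j\bY^*$ are independent, and their laws depend only on $\sigma$. Put
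\[f_j=\E[f(\bX\psi\bY^*)\mid B_0,\dots,B_j],\qquad f_{-1}=\E f(\bX\psi\bY^*).\]
Then $f_j$ depends on $\psi$ only through $\sigma$ and the vectors $u_i,v_i$ with $i<2^{j+1}$. On the event $\Omega=\{\|\bX\|,\|\bY\|\le C_0\}$, both $f_j$ and $f_{j-1}$ are $C$-Lipschitz in these $O(2^jm)$ real parameters. The parameter set has a $1/N$-net of size $\exp(C2^jm\log N)$.

Fix a point of this net and condition on $B_0,\dots,B_{j-1}$. Then $f_j$ is a $1$-Lipschitz function of $B_j$ with mean $f_{j-1}$. Replace the two Gaussian factors $(\bX u_i)_i$ and $(\bY v_i)_i$ of $B_j$ by their Hilbert--Schmidt projections onto the operator norm ball of radius $C_0$. This changes nothing on $\Omega$ and changes the mean by at most $Ce^{-N/2}$. It makes $f_j$ a $C2^{-j/2}$-Lipschitz function of these factors. By Gaussian concentration,
\[\mathbb P\left(\Omega,\ f_j-f_{j-1}>s+Ce^{-N/2}\right)\le\exp(-2^jNs^2/C).\]
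Take for $s$ a large multiple of $\sqrt{m\log N/N}$, apply the union bound, and sum the $O(\log N)$ increments.
\end{proof}

\begin{proposition}\label{prop:pairs}
Let $\Phi,\Psi$ be independent Haar random channels with $n\ge2$, and let $t=m/(nk)$.
\begin{enumerate}
\item With probability at least $1-Ce^{-m}$,
\[\left(2\log n-\Hm(\Phi\otimes\ol\Psi)\right)^{1/2}\le e(n,k)^{1/2}+C\sqrt t\,\log^2k.\]
\item Suppose $k=2^\ell k_1$ with integers $\ell\ge0$ and $k_1$ such that $1\le k_1/\max(n,m/n)\le2$. With probability at least $1-Cke^{-m}$,
\[\delta_2(\Phi)\le C(q+t\log^4k)\log k.\]
\end{enumerate}
\end{proposition}

\begin{proof}
Take $N=nk$, and let $\bX,\bY$ have columns $X_i/\sqrt n$ and $Y_i/\sqrt n$. Their polar parts are the isometries of $\Phi$ and $\Psi$. Define completely positive maps by $\Theta(e_{ij})=X_iX_j^*$ and $\Theta'(e_{ij})=Y_iY_j^*$, and put
\[\Delta(\Theta,\Theta')=\max_{\|\psi\|_2=1}\tr\varphi\left((\Theta\otimes\ol{\Theta'})(|\psi\rangle\langle\psi|)-I\right).\]
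The output here is $n^2\check B\check B^*$, where $B=\bX\psi\bY^*$ and $\check B$ is its rearrangement as an $n^2\times k^2$ matrix. With $s_j$ the singular values of $n\check B$, define
\[f(B)=\Big(n^{-2}\sum_j\varphi\big((s_j\wedge C_0^2n)^2-1\big)\Big)^{1/2}.\]
The function $s\mapsto\varphi(s^2-1)^{1/2}$ has slope at most $C\sqrt{\log(2+s)}$ in absolute value, so $f$ is $C\sqrt{\log n}$-Lipschitz. The truncation can only decrease $f$, and it has no effect when $\|B\|_2\le C_0^2$. The singular value decomposition of $\psi$ gives $\E f\le e(n,k)^{1/2}$. By Proposition \ref{prop:chain}, with probability at least $1-Ce^{-m}$,
\begin{equation}\label{eq:Delta}
\Delta(\Theta,\Theta')^{1/2}\le e(n,k)^{1/2}+C\sqrt t\,\log^2k.
\end{equation}
The entropy defects of $\Phi\otimes\ol\Psi$ on pure inputs are exactly the numbers $f(B/\|B\|_2)^2$. With probability at least $1-4e^{-m}$, all the norms $\|B\|_2$ are within $C\sqrt t$ of $1$. Normalization then changes $f$ by at most $C\sqrt{t\log n}$, which proves the first statement.

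The normalization argument also holds when $\bY=\bX$, so for the second statement it suffices to bound $\Delta(\Theta,\Theta)$. Splitting the columns of the $X_i$ into halves writes $\Theta=(\Theta_0+\Theta_1)/2$, where $\Theta_0,\Theta_1$ are independent maps of the same kind with ancilla dimension $k/2$. By convexity,
\[\Delta(\Theta,\Theta)\le\frac14\sum_{u,v\in\{0,1\}}\Delta(\Theta_u,\Theta_v).\]
Repeat this on the diagonal terms, $\ell$ times in all. The independent pairs created at step $j$ have total weight $2^{-j}$, and by \eqref{eq:Delta} each has $\Delta\le C2^j(q+t\log^4k)$. The remaining diagonal terms have total weight $2^{-\ell}\le2\max(q,t)$. Each of them has $\Delta\le C\log n$ once its Gaussian matrix has norm at most $C_0$. A union bound over the $O(k)$ terms finishes the proof.
\end{proof}

\begin{theorem}\label{thm:attain}
Fix $a\in(0,1)$, and let $n\to\infty$ with $n\le k\le n^{2-a}$ and $m\le n^{2-a}$. There are channels with
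\[\Hm(\Phi\otimes\ol\Phi)\ge2\log n-(1+o(1))q.\]
\end{theorem}

\begin{proof}
Restricting the input cannot decrease $\Hm$, so assume $m\ge n$. Let $J=\lceil\log^2n\rceil$ and $n_0=\lfloor n/J\rfloor$. Let $\ell$ be maximal with $2^\ell n_0\le k/J$, and put $k_0=2^\ell\lfloor k/(2^\ell J)\rfloor$. Then $n_0/k_0\sim q$, and $m/(n_0k_0)\le qn^{-a/2}$ for large $n$.

Take independent Haar channels $\Phi_1,\dots,\Phi_J$ with dimensions $(m,n_0,k_0)$, and define $\Phi(\cdot)=J^{-1}\bigoplus_s\Phi_s(\cdot)$. Its output and ancilla dimensions are at most $n$ and $k$, and
\[\Hm(\Phi\otimes\ol\Phi)\ge2\log J+J^{-2}\sum_{s,s'}\Hm(\Phi_s\otimes\ol{\Phi_{s'}}).\]
By Propositions \ref{prop:mean} and \ref{prop:pairs}, with probability tending to one, all terms with $s\ne s'$ are at least $2\log n_0-(1+o(1))q$, and all terms with $s=s'$ are at least $2\log n_0-Cq\log n$. Hence
\[\delta_2(\Phi)\le(1+o(1))q+\frac{Cq\log n}{J}+2\log\frac{n}{Jn_0}.\]
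The last term is $O(J/n)=o(q)$.
\end{proof}

\section{Asymptotics of the optimal entropy defect}\label{sec:final}

We now drop the convention $n\le k$ and return to the regimes of \cite{CN}. Let $\delta(m,n,k)$ be the minimum of $\delta_2(\Phi)$ over all isometries $\C^m\to\C^n\otimes\C^k$. Thus $2\log(n\wedge k)-\delta(m,n,k)$ is the best upper bound on $\Hm(\Phi\otimes\ol\Phi)$ that depends only on the dimensions.

\begin{theorem}\label{thm:final}
Let $n\to\infty$ with $m\sim bn$ and $k\sim cn^d$, where $b,c,d>0$ are fixed.
\begin{enumerate}
\item If $d\in(0,1/2]$, then $(b-o(1))\dfrac{\log k}{k}\le\delta(m,n,k)=O\left(\dfrac{\log^5k}{k}\right)$.
\item If $d\in(1/2,1)$, then $\delta(m,n,k)\sim k/n$.
\item If $d=1$, then $\delta(m,n,k)\to\min(c,1/c)$.
\item If $d\in(1,2)$, then $\delta(m,n,k)\sim n/k$.
\item If $k\ge mn$, in particular for $d>2$ and large $n$, then $\delta(m,n,k)=0$.
\end{enumerate}
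\end{theorem}

\begin{proof}
Exchange output and ancilla when $k<n$. In case 1, the lower bound is \eqref{eq:HW}. For the upper bound, reduce the larger of these two dimensions by a factor of at most $2$ so that Proposition \ref{prop:pairs}(2) applies; both $q$ and $t$ are then $O(1/k)$. The lower bound in case 3 is Theorem \ref{thm:linear}. In cases 2 and 4 it is Theorem \ref{thm:nonlinear}, which applies because $q\asymp n^{-|d-1|}$ and $|d-1|<1$. The upper bounds in cases 2 to 4 are Theorem \ref{thm:attain}. In case 5, use the completely depolarizing channel, which has $mn$ Kraus operators.
\end{proof}

The linear algebra bound \eqref{eq:HW} is therefore optimal, up to logarithms, until $d=1/2$. For $1/2<d<2$, the optimal defect is twice the Page defect. In particular, the macroscopic defect found in \cite{CN} in the linear regime is present in the minimum output entropy of every conjugate pair, with at least twice the size.

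In cases 2 and 4, Theorem \ref{thm:nonlinear} and the inequality $2\delta_1\le\delta_2$ also give $\min_\Phi\delta_1(\Phi)\sim(n\wedge k)/(2(n\vee k))$. We have not proved the corresponding single channel statement for $d=1$. By Theorem \ref{thm:linear}(2), a counterexample to it would violate additivity by an amount of order $\log n$ with all three dimensions proportional. The constant in case 1, and the case $d=2$ with $k<mn$, are also left open.

\end{document}
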